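# A Cauchy sequence proof of a viscosity theorem for equilibrium and fixed point problems in Hadamard spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Izuchukwu and Mewomo [Fixed Point Theory 24(2023), 241-264] stated a strong convergence theorem for an implicit viscosity scheme in an Hadamard space. The scheme combines the resolvents of finitely many monotone bifunctions, satisfying the usual convexity and semicontinuity conditions, with the powers of a generalized asymptotically nonspreading mapping, which their hypotheses force to be nonexpansive. A common solution is assumed to exist. We give a short proof, based on completeness and the contraction principle, that uses no Δ-convergence, asymptotic centers or demiclosedness. The printed step size condition $0<\lambda_n\le\lambda$ makes the statement false, and the original argument uses $\lambda_n\ge\lambda>0$. We require only that the viscosity weights satisfy $\alpha_n\to0$ and $\alpha_n/\lambda_n^2\to0$, and we show that the latter condition cannot be weakened. The assumptions of asymptotic regularity and $\sum\alpha_n=\infty$ are removed.

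**Key Words and Phrases:** Equilibrium problems, monotone bifunctions, nonspreading mappings, viscosity iterations, Browder approximants, CAT(0) space.

**2010 Mathematics Subject Classification:** 47H09, 47H10, 49J40.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of an Hadamard space $(X,d)$, and $F(T)$ is the fixed point set of a mapping $T:C\to C$. We call $T$

(i) *nonexpansive* if $d(Tx,Ty)\le d(x,y)$ for all $x,y\in C$, and a *$\gamma$-contraction*, with $\gamma\in(0,1)$, if $d(Tx,Ty)\le\gamma d(x,y)$ for all $x,y\in C$;

(ii) *uniformly $L$-Lipschitzian* if $d(T^nx,T^ny)\le Ld(x,y)$ for all $x,y\in C$ and $n\ge1$;

(iii) *asymptotically regular* if $d(T^nx,T^{n+1}x)\to0$ for each $x\in C$;

(iv) *generalized asymptotically nonspreading* if there are $\kappa<1$ and $\varphi,\psi:C\to[0,\kappa]$ with $0<\varphi+\psi\le1$ such that
$$d^2(T^nx,T^ny)\le\varphi(x)d^2(T^nx,y)+\psi(x)d^2(T^ny,x)\quad\forall x,y\in C,\ n\ge1.\tag{1.1}$$

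The last class is due to Phuengrattana [16], following work of Kohsaka and Takahashi [11] and Naraghirad [15].

The equilibrium problem for $f:C\times C\to\mathbb R$ asks for a point of
$$EP(f,C)=\{x\in C: f(x,y)\ge0\ \ \forall y\in C\}.$$
In Hadamard spaces, this problem and its resolvents $J^f_\lambda$ were studied in [7, 8, 12]. The standard assumptions (A1)-(A4) on $f$ are recalled in Section 2. Izuchukwu and Mewomo [6] combined resolvents with Moudafi's viscosity method [13] in the implicit scheme
$$\begin{cases}y_n=J^{f_N}_{\lambda_n}\circ\cdots\circ J^{f_1}_{\lambda_n}x_n,\\ x_n=\alpha_ng(y_n)\oplus(1-\alpha_n)T^ny_n,\quad n\ge1.\end{cases}\tag{1.2}$$
Their main result reads as follows, after one correction explained below.

**Theorem 1.1** ([6, Theorem 3.1], with the bound on $\lambda_n$ corrected). Let $f_1,\dots,f_N$ satisfy (A1)-(A4), and let $g:C\to C$ be a $\gamma$-contraction. Let $T:C\to C$ be uniformly $L$-Lipschitzian, generalized asymptotically nonspreading and asymptotically regular. Assume that
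$$\Gamma:=F(T)\cap\bigcap_{i=1}^NEP(f_i,C)\ne\emptyset,$$
that $\lambda_n\ge\lambda>0$, and that $\{\alpha_n\}\subset(0,1)$ satisfies

(i) $\alpha_n\to0$ and $\sum\alpha_n=\infty$;

(ii) $L<(1-\alpha_n\gamma)/(1-\alpha_n)$ for all $n$.

Then the sequence $\{x_n\}$ given by (1.2) converges strongly to a point $w\in\Gamma$ such that
$$\langle\overrightarrow{wg(w)},\overrightarrow{pw}\rangle\ge0\quad\forall p\in\Gamma.\tag{1.3}$$

In [6] the step size condition is printed as $0<\lambda_n\le\lambda$. **With that condition the statement is false** (Example 3.3). It is evidently a misprint, since inequality (3.13) of [6] applies a lemma that requires $\lambda\le\lambda_n$. We work under the condition $\alpha_n/\lambda_n^2\to0$. This covers Theorem 1.1, and also every choice of parameters for which the printed conclusion holds for all admissible data.

The proof in [6], the only earlier one we know of, extracts a Δ-convergent subsequence and locates its limit by two demiclosedness principles. It then upgrades the convergence through a characterization of Δ-limits, and finally compares different cluster points. Our proof has none of these stages. We replace $g(y_n)$ by a fixed point $u$ of the space, called the anchor, and show from a single inequality that the resulting sequence is Cauchy. The contraction principle then gives the general case.

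Two ideas are borrowed. The first is Halpern's elementary proof [5] of Browder's theorem [3], carried over to CAT(0) spaces by Kirk [9]. It treats a single mapping and bounds the squared distance between two approximants by the difference of their squared distances to the anchor. Our mappings change with $n$, and we show that an asymptotic form of this bound suffices. The second is Suzuki's reduction of viscosity schemes to schemes with constant anchor [17], extended to geodesic spaces by Kohlenbach and Pinto [10]. We also note that Step 3 below verifies a property in the spirit of the conditions of Nakajo, Shimoji and Takahashi [14]. The quotient $\alpha_n/\lambda_n^2$ already appears in the preprint [18], for a viscosity iteration in a linear setting treated by demiclosedness, so we claim no priority for this threshold.

Apart from the contraction principle, we quote only three basic CAT(0) inequalities and the existence of resolvents, which is needed to write down (1.2).

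## 2. Preliminaries

### 2.1. Geometry of Hadamard spaces

An Hadamard space is a complete CAT(0) space. For $t\in[0,1]$, the point of the geodesic segment $[x,y]$ at distance $(1-t)d(x,y)$ from $x$ is written $tx\oplus(1-t)y$. Following [1], set
$$\langle\overrightarrow{xy},\overrightarrow{vz}\rangle=\tfrac12\big(d^2(x,z)+d^2(y,v)-d^2(x,v)-d^2(y,z)\big).$$
For all $x,y,v,z\in X$ and $t\in[0,1]$ we have (see [4], [2] and [1], respectively)
$$d^2(tx\oplus(1-t)y,z)\le td^2(x,z)+(1-t)d^2(y,z)-t(1-t)d^2(x,y),\tag{2.1}$$
$$d(tx\oplus(1-t)y,\ tv\oplus(1-t)z)\le td(x,v)+(1-t)d(y,z),\tag{2.2}$$
$$\langle\overrightarrow{xy},\overrightarrow{vz}\rangle\le d(x,y)\,d(v,z).\tag{2.3}$$

### 2.2. Resolvent operators

The assumptions on a bifunction $f:C\times C\to\mathbb R$ are that, for all $x,y,z\in C$:

(A1) $f(x,x)=0$;

(A2) $f(x,y)+f(y,x)\le0$;

(A3) $f(x,\cdot)$ is convex and lower semicontinuous;

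(A4) $\limsup_{t\downarrow0}f((1-t)x\oplus tz,y)\le f(x,y)$.

**Theorem 2.1** ([12, Theorem 5.2], applied to $\lambda f$; see also [8]). If $f$ satisfies (A1)-(A4), $\lambda>0$ and $x\in X$, then exactly one point $v\in C$ satisfies
$$f(v,y)+\tfrac1\lambda\langle\overrightarrow{xv},\overrightarrow{vy}\rangle\ge0\quad\forall y\in C.\tag{2.4}$$

This point is denoted by $J^f_\lambda x$, and we regard $J^f_\lambda$ as a self-mapping of $C$. The following properties are of a standard kind (compare [7, 12]), and all three estimates come from one inequality.

**Lemma 2.2.** Let $f$ satisfy (A1)-(A4), let $\lambda,\mu>0$, and write $J_\lambda=J^f_\lambda$. Then $F(J_\lambda)=EP(f,C)$, and

(i) $J_\lambda$ is nonexpansive;

(ii) $d^2(x,J_\lambda x)+d^2(J_\lambda x,p)\le d^2(x,p)$ for $x\in C$ and $p\in EP(f,C)$;

(iii) $d(J_\lambda x,J_\mu J_\lambda x)\le\frac\mu\lambda d(x,J_\lambda x)$ for $x\in C$.

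*Proof.* The second term of (2.4) vanishes when $v=x$, so $F(J_\lambda)=EP(f,C)$. Let $v=J_\lambda x$ and $z=J_\mu y$. Test the inequality defining $v$ at $z$, and the one defining $z$ at $v$. Adding them and using (A2) gives
$$\tfrac1\lambda\langle\overrightarrow{xv},\overrightarrow{vz}\rangle+\tfrac1\mu\langle\overrightarrow{yz},\overrightarrow{zv}\rangle\ge0.$$
For $\mu=\lambda$, this expands to $d^2(v,z)\le\langle\overrightarrow{xy},\overrightarrow{vz}\rangle$, and (2.3) gives (i). For $y=p$, we have $z=p$, and it becomes (ii). For $y=v$, it reads $d^2(v,z)\le\frac\mu\lambda\langle\overrightarrow{xv},\overrightarrow{vz}\rangle$, and (2.3) gives (iii). ∎

### 2.3. Generalized asymptotically nonspreading mappings

The next lemma shows that asymptotic regularity is automatic in our setting, and is uniform on bounded sets.

**Lemma 2.3.** Let $T:C\to C$ be nonexpansive and satisfy (1.1), and let $p\in F(T)$. Then, for $x\in C$ and integers $n,k\ge0$ with $2^k\le n+1$,
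$$d(T^nx,T^{n+1}x)\le2\kappa^{k/2}d(x,p).$$

*Proof.* Applying (1.1) with exponent $j$ to the pair $(v,T^jv)$ gives
$$d^2(T^jv,T^{2j}v)\le\kappa\, d^2(v,T^{2j}v).$$
Put $r_j=d(T^{n+1-j}x,T^{n+1}x)$. If $2j\le n+1$, the choice $v=T^{n+1-2j}x$ yields $r_j\le\sqrt\kappa\,r_{2j}$. Hence $r_1\le\kappa^{k/2}r_{2^k}$. The orbit of $x$ stays within distance $d(x,p)$ of $p$, so $r_{2^k}\le2d(x,p)$. ∎

## 3. Strong convergence analysis

### 3.1. The viscosity scheme

**Theorem 3.1.** Let $f_1,\dots,f_N$ satisfy (A1)-(A4), let $T:C\to C$ be nonexpansive and generalized asymptotically nonspreading, and let $g:C\to C$ be a $\gamma$-contraction. Assume that $\Gamma=F(T)\cap\bigcap_{i=1}^NEP(f_i,C)$ is nonempty, and that $\alpha_n\in(0,1)$ and $\lambda_n>0$ satisfy
$$\alpha_n\to0,\qquad\alpha_n/\lambda_n^2\to0.\tag{3.1}$$
Then (1.2) has exactly one solution $x_n\in C$ for each $n$, and $\{x_n\}$ converges strongly to the unique $w\in\Gamma$ satisfying (1.3).

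*Proof.* Put $Q_n=J^{f_N}_{\lambda_n}\circ\cdots\circ J^{f_1}_{\lambda_n}$ and $S_n=T^nQ_n$. By Lemma 2.2, these mappings are nonexpansive and fix every point of $\Gamma$.

**Step 1. The scheme is well defined.** For $u\in C$, the mapping $x\mapsto\alpha_nu\oplus(1-\alpha_n)S_nx$ is a contraction of $C$ by (2.2). Let $B_nu$ be its fixed point. Again by (2.2),
$$d(B_nu,B_nu')\le\alpha_nd(u,u')+(1-\alpha_n)d(B_nu,B_nu'),$$
so $B_n$ is nonexpansive. The system (1.2) says precisely that $x_n=B_ngQ_nx_n$. It has exactly one solution, because $B_ngQ_n$ is a $\gamma$-contraction.

In Steps 2-4 we fix $u\in C$ and write
$$b_n=B_nu,\qquad b_n^0=b_n,\qquad b_n^i=J^{f_i}_{\lambda_n}b_n^{i-1}\ \ (1\le i\le N),\qquad z_n=S_nb_n=T^nb_n^N.$$

**Step 2. The basic inequality.** Since $b_n=\alpha_nu\oplus(1-\alpha_n)z_n$, we have $d^2(u,b_n)\le(1-\alpha_n)d^2(u,z_n)$. Thus (2.1) gives, for every $q\in C$,
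$$d^2(u,b_n)+d^2(b_n,q)\le d^2(u,q)+\frac{1-\alpha_n}{\alpha_n}\big[d^2(z_n,q)-d^2(b_n,q)\big].\tag{3.2}$$
For $p\in\Gamma$, Lemma 2.2(ii), used $N$ times, gives
$$d^2(z_n,p)\le d^2(b_n^N,p)\le d^2(b_n,p)-\sum_{i=1}^Nd^2(b_n^{i-1},b_n^i).$$
Taking $q=p$ in (3.2), we obtain
$$d^2(u,b_n)+d^2(b_n,p)+\frac{1-\alpha_n}{\alpha_n}\sum_{i=1}^Nd^2(b_n^{i-1},b_n^i)\le d^2(u,p).\tag{3.3}$$
Fix one $p\in\Gamma$ and set $M=d(u,p)$. Then $b_n$, $b_n^N$ and $z_n$ lie within distance $M$ of $p$, and
$$d(b_n^{i-1},b_n^i)\le\delta_n:=M\sqrt{\alpha_n/(1-\alpha_n)}.$$
By (3.1), $\delta_n\to0$ and $\delta_n/\lambda_n\to0$.

**Step 3. We have $\lim_{m\to\infty}d(b_m,Sb_m)=0$ whenever $S$ is $T$, a resolvent $J^{f_i}_\mu$, or $S_n$ with $n$ fixed.** Nonexpansive mappings $S,S'$ satisfy
$$d(b,Sb)\le2d(b,c)+d(c,Sc),\qquad d(b,SS'b)\le d(b,Sb)+d(b,S'b).$$
Apply the first inequality with $b=b_m$, taking $c=z_m$ for $T$ and $c=b_m^i$ for $J^{f_i}_\mu$. Since $d(b_m,z_m)=\alpha_md(u,z_m)\le2M\alpha_m$, Lemma 2.3 and Lemma 2.2(iii) give
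$$d(b_m,Tb_m)\le4M\alpha_m+d(T^mb_m^N,T^{m+1}b_m^N)\to0,$$
$$d(b_m,J^{f_i}_\mu b_m)\le2N\delta_m+\mu\delta_m/\lambda_m\to0.$$
The second inequality extends the claim to finite compositions of these mappings, and hence to $S_n$.

**Step 4. The sequence $\{b_n\}$ is Cauchy.** Fix $n$ and take $q=b_m$ in (3.2). We have
$$d(z_n,b_m)=d(S_nb_n,b_m)\le d(b_n,b_m)+d(S_nb_m,b_m).$$
By Step 3 and boundedness, the bracket in (3.2) therefore has upper limit at most $0$ as $m\to\infty$. With $R=\limsup_md^2(u,b_m)<\infty$, this yields
$$\limsup_{m\to\infty}d^2(b_n,b_m)\le R-d^2(u,b_n).$$
Given $\varepsilon>0$, the definition of $R$ provides an $n$ for which the right side is less than $\varepsilon^2$. All but finitely many $b_m$ then lie within distance $\varepsilon$ of this $b_n$. Hence the sequence is Cauchy.

Denote its limit by $Pu\in C$. By Step 3 and continuity, $Pu$ is fixed by $T$ and by each $J^{f_i}_1$, so $Pu\in\Gamma$. Letting $n\to\infty$ in (3.3) gives
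$$d^2(u,Pu)+d^2(Pu,p)\le d^2(u,p)\quad\forall p\in\Gamma.\tag{3.4}$$
In particular, $Pu$ is the unique point of $\Gamma$ nearest to $u$.

**Step 5. Convergence of $\{x_n\}$.** The mapping $P:C\to\Gamma$ is nonexpansive, being the pointwise limit of the $B_n$. So the contraction $Pg$ has a unique fixed point $w$, and $w\in\Gamma$. Since $Q_nw=w$,
$$d(x_n,w)\le d(B_ngQ_nx_n,B_ngQ_nw)+d(B_ng(w),w)\le\gamma d(x_n,w)+d(B_ng(w),w).$$
As $B_ng(w)\to Pg(w)=w$, we conclude that $x_n\to w$.

Written out, (1.3) is (3.4) with $u=g(w)$, so $w$ satisfies (1.3). Conversely, any solution $w'\in\Gamma$ of (1.3) is a point of $\Gamma$ nearest to $g(w')$. Then $w'=Pg(w')$, and so $w'=w$. ∎

*Proof of Theorem 1.1.* Letting $n\to\infty$ in condition (ii) gives $L\le1$, so $T$ is nonexpansive. Also $\alpha_n/\lambda_n^2\le\alpha_n/\lambda^2\to0$. Thus Theorem 3.1 applies. ∎

Taking $g$ constant, or taking $f_i\equiv0$ so that the resolvents are the identity on $C$, gives the following special cases (compare [6, Corollaries 3.2 and 3.4]).

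**Corollary 3.2.** (i) Under the hypotheses of Theorem 3.1, if $g\equiv u$, then $\{x_n\}$ converges strongly to the point of $\Gamma$ nearest to $u$.

(ii) Let $T$ and $g$ be as in Theorem 3.1, with $F(T)\ne\emptyset$, and let $\alpha_n\in(0,1)$ tend to $0$. Then the sequence defined by $x_n=\alpha_ng(x_n)\oplus(1-\alpha_n)T^nx_n$ converges strongly to the unique solution of (1.3) with $\Gamma=F(T)$.

### 3.2. The condition on the step sizes

**Example 3.3.** Let $X=C=\mathbb C$ be the Euclidean plane and let $N\ge1$. Set
$$Tx=\operatorname{Re}x,\qquad g\equiv1,\qquad f_1(x,y)=\operatorname{Im}(\bar xy),\qquad f_2=\dots=f_N=0.$$
The mapping $T$ is nonexpansive and $T^n=T$, so it is asymptotically regular and uniformly $1$-Lipschitzian. Condition (ii) of Theorem 1.1 holds with $L=1$. Since $|Tx-Ty|\le|Tx-y|$ for all $x,y$, inequality (1.1) holds with $\varphi=\psi=\frac12$. The bifunction $f_1$ is real bilinear and antisymmetric, so it satisfies (A1)-(A4). Moreover, $\Gamma=\{0\}$.

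In terms of the Euclidean scalar product, (2.4) for $f_1$ reads $(\mathrm i\lambda v+v-x)\cdot(y-v)\ge0$ for all $y$. Hence $J^{f_1}_\lambda x=x/(1+\mathrm i\lambda)$. The solution of (1.2) is real and satisfies $x_n=\alpha_n+(1-\alpha_n)x_n/(1+\lambda_n^2)$, that is,
$$x_n=\alpha_n+(1-\alpha_n)\frac{\theta_n}{1+\theta_n},\qquad\theta_n=\frac{\alpha_n}{\lambda_n^2}.$$
Given $\alpha_n\to0$, the sequence therefore converges to a point of $\Gamma$ if and only if $\alpha_n/\lambda_n^2\to0$. In particular, the choice $\alpha_n=\lambda_n^2=1/(n+1)$ meets every hypothesis printed in [6, Theorem 3.1], yet $x_n\to\frac12\notin\Gamma$.

## 4. Application to minimization problems

Let $h_1,\dots,h_N:C\to\mathbb R$ be convex and lower semicontinuous, with a common minimizer. The bifunctions $f_i(x,y)=h_i(y)-h_i(x)$ satisfy (A1)-(A4), and $EP(f_i,C)=\arg\min_Ch_i$. By (2.4), $J^{f_i}_\lambda x$ is the minimizer of $h_i+\frac1{2\lambda}d^2(x,\cdot)$ on $C$, so $J^{f_i}_\lambda$ is the proximal mapping of $\lambda h_i$. Take $T$ to be the identity and $g$ any contraction of $C$. Under (3.1), Theorem 3.1 shows that (1.2) converges strongly to the common minimizer that satisfies (1.3).

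**Remark 4.1.** The argument above differs from the proof of [6, Theorem 3.1] in the following ways.

(i) It does not use Δ-compactness of bounded sequences, the characterization of Δ-limits, or demiclosedness for either class of mappings. Since the whole sequence $\{b_n\}$ converges in the metric, its limit lies in $\Gamma$ by continuity.

(ii) Boundedness, the estimates for the resolvent steps, the Cauchy property and the variational inequality all come from (3.2).

(iii) Inequality (3.17) of [6] uses asymptotic regularity at the moving points $y_n$, which the pointwise notion alone does not justify. Lemma 2.3 derives the required uniformity from the other hypotheses.

The explicit schemes of [6, Section 3.2] are separate results and are not considered here.
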